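\documentclass[letterpaper,10pt,conference]{ieeeconf}
\usepackage{amsmath,amssymb}
\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}
\newtheorem{problem}{Problem}
\newtheorem{remark}{Remark}
\newcommand{\sat}{\mathrm{sat}}

\title{\LARGE \bf Polynomial Unit-Vector Control under Saturating Actuators:\\ An Exact LMI Hierarchy and Near-Optimal Reaching Time}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We study unit vector control of the multivariable plant $\dot\sigma=B\,\sat(u)+f$, with $B$ in a polytope and $f$ bounded in norm. The gain acts on the monomials of odd degree $d$ of a unit vector, the classical law having $d=1$. We give LMIs that ensure global finite-time stability and are feasible for some $d$ if and only if any controller at all can stabilize the plant. In that case, with a suitably shaped unit vector, the guaranteed reaching time from every initial state is within a factor $1+O(1/d)$ of the worst-case minimum time of a controller that knows $B$ and $f$. Some plants that are stabilized with $d=3$ admit no classical gain. When only the actuator gains are uncertain, an explicit saturating classical gain is arbitrarily close to optimal on balls of initial states.
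\end{abstract}

\section{Introduction}
\label{sec:intro}

Unit vector control (UVC) goes back to the min-max method of Gutman~\cite{gutman} and is a standard way to enforce a multivariable sliding mode. When the input matrix is uncertain, the gain can be selected through linear matrix inequalities (LMIs). Sufficient conditions for polytopic plants are given in~\cite{coutinho}. Geromel, Hsu and Nunes~\cite{geromel} add a norm-bounded disturbance and minimize an estimate of the reaching time subject to a constraint that limits the control. LMIs are also available for relay laws~\cite{hetel} and, with recently reduced conservatism, for super-twisting laws~\cite{nunes}. Sufficient sum-of-squares conditions for sliding mode design appear in~\cite{sanjari}.

Saturating actuators were brought into the polytopic UVC problem by Vit\'orio, Coutinho, Bessa, Rodrigues and Oliveira~\cite{source}. Their Theorem~1 uses a sector inequality~\cite{tarbouriech} to state LMIs, with a scalar parameter to be tuned, for local finite-time stability. It also gives a set of initial states with a guaranteed reaching time. As printed, that theorem needs a correction (Remark~\ref{rem:source}). Beyond this point, the designs in~\cite{coutinho,geromel,source} are only sufficient. They do not tell whether an infeasible problem has a solution, or how far the guaranteed time is from the best that the actuators allow.

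We answer both questions. The loop of~\cite{source} is kept, but the constant gain multiplies the monomials of degree $d$ of a unit vector. The contributions are:
\begin{itemize}
\item LMIs for global finite-time stabilization, valid for time-varying $B$ and bounded $f$, which are necessary and sufficient once $d$ exceeds an explicit plant-dependent bound. Their error is $O(1/d)$, and this order is sharp uniformly over plants (Theorem~\ref{thm:main}, Proposition~\ref{prop:sharp});
\item An exact limit on the set of initial states for which any controller can guarantee a given reaching time, and LMI designs that approach it (Theorem~\ref{thm:set});
\item A plant that needs $d>1$, even if saturation is exploited (Proposition~\ref{prop:one}), and a near-optimal classical gain for balls of initial states when only the actuator gains are uncertain (Corollary~\ref{cor:sat}).
\end{itemize}

Two ideas are borrowed. The first is to solve a scalar min-max problem along the normal of a convex set, as in Blackwell's approachability~\cite{blackwell} and in extremal aiming~\cite{krasovskii}. Our solvability criterion has a counterpart for games with cumulative vector payoffs~\cite{bauso}. The second is to produce sums of squares by averaging against a squared polynomial kernel on the sphere~\cite{reznick,fang}. Here the averaging is applied to the control law, and it yields the gain and its certificate together.

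\textbf{Outline.} Section~\ref{sec:problem} describes the plant and the control law. Section~\ref{sec:main} contains the results and their proofs. Section~\ref{sec:num} solves the two examples of~\cite{source}, and Section~\ref{sec:conc} concludes.

\textbf{Notation.} $\|\cdot\|$ is the Euclidean norm, with closed unit ball $\mathbb B$ and unit sphere $\mathbb S$ in $\mathbb R^n$. Integrals in $\mathrm ds$ refer to the uniform probability on $\mathbb S$. We write $\mathbb N_{\le N}=\{1,\dots,N\}$, $K_{(\ell)}$ for a row of $K$, and $\mathrm{co}$ for the convex hull. The symbols $\prec,\preceq,\succeq$ refer to the semidefinite order.

\section{Problem Formulation}
\label{sec:problem}

The plant is
\begin{equation}\label{eq:plant}
\dot\sigma=B(t)\,\sat(u)+f(t),
\end{equation}
with $\sigma\in\mathbb R^n$, $n\ge2$, and $u\in\mathbb R^m$. A measurable pair $(B,f)$ is \emph{admissible} if $B(t)\in\mathcal B=\mathrm{co}\{B_i\}_{i\in\mathbb N_{\le N}}$ and $\|f(t)\|\le\delta$. The setting of~\cite{source} is $\delta=0$ with $B$ constant. After scaling the inputs and the columns of the $B_i$, all saturation levels equal one, so $\sat(u)\in\mathcal U=[-1,1]^m$. Closed-loop solutions are taken in the sense of Filippov, and $T_r$ is the time at which they reach the origin.

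Given $x_1,\dots,x_J\in\mathbb R^n$ and $\lambda>0$, set
\begin{equation}\label{eq:Omega}
\mathcal X=\mathrm{co}\{\pm x_j\}_{j\in\mathbb N_{\le J}},\qquad \Omega=\mathcal X+\lambda\mathbb B,
\end{equation}
and $h_{\mathcal X}(p)=\max_j|p^\top x_j|$. Let $V$ be the norm whose unit ball is $\Omega$. For $\sigma\ne0$, the outward unit normal to $\Omega$ at $y=\sigma/V(\sigma)$ is
\[
\nu(\sigma)=(y-\mathrm{proj}_{\mathcal X}\,y)/\lambda .
\]
For odd $d$, let $\phi_d(p)$ list the monomials of degree $d$ in $p$, weighted by the square roots of the multinomial coefficients, so that $\|\phi_d(p)\|=1$ on $\mathbb S$. The UVC law of order $d$ is
\begin{equation}\label{eq:law}
u=K\phi_d(\nu(\sigma)),
\end{equation}
with a constant matrix $K$. If $\mathcal X=\{0\}$, then $V(\sigma)=\|\sigma\|/\lambda$ and $\nu(\sigma)=\sigma/\|\sigma\|$. If also $d=1$, then \eqref{eq:law} is the \emph{classical} law $u=K\sigma/\|\sigma\|$ of~\cite{coutinho,geromel,source}.

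\begin{problem}
Decide whether the origin of \eqref{eq:plant} can be made globally finite-time stable for all admissible pairs. If so, design \eqref{eq:law} so that $T_r\le\rho$, for a given $\rho>0$, holds on as large a set of initial states as possible.
\end{problem}

The answer involves the quantities
\begin{gather*}
h(p)=\min_{B\in\mathcal B}\|B^\top p\|_1,\qquad r=\min_{p\in\mathbb S}h(p)-\delta,\\
\beta=\max\{\|Bv\|:B\in\mathcal B,\ v\in\mathcal U\}.
\end{gather*}
We exclude the trivial case $\beta=0$. The function $h$ is continuous and even, and $h\le\beta$ on $\mathbb S$. When $r>0$, define the norm
\begin{equation}\label{eq:Tstar}
T^\star(\sigma)=\max_{p\in\mathbb S}\frac{p^\top\sigma}{h(p)-\delta}.
\end{equation}
Since $\|B^\top p\|_1$ is the support function of $B\mathcal U$, the unit ball of $T^\star$ is
\[
\mathcal R=\Big\{x:\ x+\delta\mathbb B\subset\bigcap_{B\in\mathcal B}B\mathcal U\Big\}.
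\]
The largest ball in $\mathcal R$ is $r\mathbb B$, and $\mathcal R\subset\beta\mathbb B$. For $\delta=0$, the inequality $r>0$ means that every matrix in $\mathcal B$ has rank $n$.

\section{Main Results}
\label{sec:main}

\subsection{Preliminary results}

The first lemma applies to every controller, including one that knows $B$ and $f$.

\begin{lemma}\label{lem:lower}
If $r\le0$, there are a constant admissible pair and a ray of initial states from which no input makes $\sigma$ converge to zero. If $r>0$, then for each $\sigma(0)$ there is a constant admissible pair for which no input reaches the origin before time $T^\star(\sigma(0))$.
\end{lemma}
\begin{proof}
Given $p\in\mathbb S$, take $B$ attaining $h(p)$ and $f=\delta p$. Every input gives $p^\top\dot\sigma\ge-(h(p)-\delta)$. If $r\le0$, choose $p$ with $h(p)\le\delta$ and start at a positive multiple of $p$. If $r>0$, choose $p$ attaining the maximum in \eqref{eq:Tstar} at $\sigma(0)$ and integrate.
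\end{proof}

\begin{lemma}\label{lem:lyap}
Let $\lambda>0$, and let $\kappa:\mathbb S\to\mathcal U$ be continuous with
\begin{equation}\label{eq:decrease}
-p^\top B_i\kappa(p)\ge h_{\mathcal X}(p)+\lambda+\delta
\end{equation}
for all $p\in\mathbb S$ and $i\in\mathbb N_{\le N}$. If $\sat(u)=\kappa(\nu(\sigma))$ for $\sigma\ne0$, then, for every admissible pair, every solution satisfies
\begin{equation}\label{eq:decay}
V(\sigma(t))\le\max\{V(\sigma(0))-t,\,0\},\qquad t\ge0 .
\end{equation}
\end{lemma}
\begin{proof}
Solutions exist for all $t\ge0$, because the right-hand side is measurable and bounded. Outside $\mathcal X$, the distance to $\mathcal X$ is continuously differentiable, and its gradient at $y=\sigma/V(\sigma)$ is $\nu=\nu(\sigma)$. The projection of $y$ maximizes $\nu^\top x$ over $\mathcal X$, so $\nu^\top y=h_{\mathcal X}(\nu)+\lambda>0$. The implicit function theorem, applied to $\mathrm{dist}(\sigma/V,\mathcal X)=\lambda$, shows that $V$ is continuously differentiable for $\sigma\neq0$, with
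\[
\nabla V(\sigma)=\frac{\nu}{h_{\mathcal X}(\nu)+\lambda}.
\]
Away from the origin the feedback is continuous, so \eqref{eq:plant} holds almost everywhere. Inequality \eqref{eq:decrease} extends to $\mathcal B$ by convexity, and $\nu^\top f\le\delta$. Thus the absolutely continuous function $V(\sigma(t))$ has derivative at most $-1$ at almost every time at which it is positive. This gives \eqref{eq:decay}.
\end{proof}

Next we construct a saturated law that nearly achieves the rate $h(p)$ for all matrices in $\mathcal B$ at once. Let $H(a)=\int_0^a\sat(b)\,\mathrm db$, which is convex and even. For $k>0$ and $p\in\mathbb S$, choose
\begin{equation}\label{eq:Bhat}
\hat B(p)\in\arg\min_{B\in\mathcal B}\sum_{\ell=1}^mH\big(k(B^\top p)_\ell\big),
\end{equation}
and put $\kappa_k(p)=-\sat(k\hat B(p)^\top p)$.

\begin{lemma}\label{lem:sat}
The map $\kappa_k$ does not depend on the choice in \eqref{eq:Bhat}. It is continuous and odd, and
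\begin{equation}\label{eq:kappa}
-p^\top B\kappa_k(p)\ge h(p)-\frac m{4k},\qquad p\in\mathbb S,\ B\in\mathcal B .
\end{equation}
\end{lemma}
\begin{proof}
Write $\hat B=\hat B(p)$ and $\kappa=\kappa_k(p)$. First-order optimality in \eqref{eq:Bhat} reads
\begin{equation}\label{eq:vi}
p^\top B\kappa\le p^\top\hat B\kappa,\qquad B\in\mathcal B.
\end{equation}
Every real $a$ satisfies $a\,\sat(ka)\ge|a|-1/(4k)$. Hence $-p^\top\hat B\kappa\ge\|\hat B^\top p\|_1-m/(4k)$, and \eqref{eq:kappa} follows.

Let $\hat B',\kappa'$ correspond to $p'\in\mathbb S$. Using $(\sat\,a-\sat\,b)^2\le(a-b)(\sat\,a-\sat\,b)$, and then \eqref{eq:vi} at $p$ and at $p'$, we get
\begin{align*}
k^{-1}\|\kappa-\kappa'\|^2&\le(\hat B^\top p-\hat B'^\top p')^\top(\kappa'-\kappa)\\
&\le(p-p')^\top(\hat B\kappa'-\hat B'\kappa)\\
&\le2\beta\|p-p'\|.
\end{align*}
This proves continuity and, with $p'=p$, independence of the choice. Since $H$ is even, we may take $\hat B(-p)=\hat B(p)$, so $\kappa_k$ is odd.
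\end{proof}

The last lemma is a kernel estimate of the kind used in~\cite{fang}. We prove it to fix the constant.

\begin{lemma}\label{lem:kernel}
For each integer $q\ge1$ there are a real polynomial $g$ of degree at most $q$ and a number $0<\varepsilon\le7n/(2q)$ such that, for all $p\in\mathbb S$,
\begin{equation}\label{eq:kernel}
\int g(p^\top s)^2\mathrm ds=1,\quad \int g(p^\top s)^2\|s-p\|^2\mathrm ds=\varepsilon^2 .
\end{equation}
\end{lemma}
\begin{proof}
For every $p\in\mathbb S$, the variable $t=p^\top s$ has density proportional to $(1-t^2)^{(n-3)/2}$. Its orthonormal polynomials satisfy $tG_j=a_{j+1}G_{j+1}+a_jG_{j-1}$, with the following classical coefficients~\cite{szego}. For $n=2$, $a_1=1/\sqrt2$ and $a_j=1/2$ for $j\ge2$. For $n\ge3$, $a_j>0$ and
\[
4a_j^2=\frac{(2j+n-3)^2-(n-3)^2}{(2j+n-3)^2-1}.
\]
In both cases $2a_j\ge\min\{1,4a_j^2\}\ge1-n^2/(2j)^2$.

Let $j_0=\lfloor q/2\rfloor$ and $\theta=\pi/(q-j_0+2)\le2\pi/q$. Take $g=\sum_{j=j_0}^qc_jG_j$, with $c_j>0$ proportional to $\sin((j-j_0+1)\theta)$ and $\sum c_j^2=1$. The first identity in \eqref{eq:kernel} holds. Since $\sum_{j>j_0}c_{j-1}c_j=\cos\theta$,
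\[
\int t\,g(t)^2\mathrm ds=\sum_{j=j_0+1}^q2a_jc_{j-1}c_j\ge\Big(1-\frac{n^2}{q^2}\Big)\cos\theta .
\]
Finally, $\|s-p\|^2=2-2t$. The second integral in \eqref{eq:kernel} is therefore a positive constant, at most $\theta^2+2n^2/q^2\le(\pi^2+2)n^2/q^2<(7n/(2q))^2$.
\end{proof}

\subsection{Control design condition}

Let $\zeta(p)$ list the monomials of degree at most $(d+3)/2$. Let $\Sigma_d$ be the set of polynomials that agree on $\mathbb S$ with $\zeta(p)^\top Q\zeta(p)$ for some $Q\succeq0$. Agreement on $\mathbb S$ is a linear constraint on the coefficients. Hence the following conditions, imposed for all $\ell\in\mathbb N_{\le m}$, $i\in\mathbb N_{\le N}$ and $j\in\mathbb N_{\le J}$, are LMIs jointly in $K$, $\lambda$, the $x_j$ and the matrices $Q$:
\begin{gather}
1-K_{(\ell)}\phi_d(p)\in\Sigma_d,\label{eq:C1}\\
-p^\top\big(B_iK\phi_d(p)+x_j\big)-\delta-\lambda\in\Sigma_d.\label{eq:C2}
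\end{gather}

\begin{theorem}\label{thm:main}
Consider \eqref{eq:plant} with $n\ge2$, an odd $d$, and points $x_1,\dots,x_J$.

(a) If \eqref{eq:C1}--\eqref{eq:C2} hold with $\lambda>0$, then \eqref{eq:law} makes the origin globally finite-time stable, and $T_r\le V(\sigma(0))$ for every admissible pair.

(b) Let $\lambda_d$ be the supremum of the real $\lambda$ for which \eqref{eq:C1}--\eqref{eq:C2} are feasible. With $\chi=\max_j\|x_j\|$ and $\lambda^\star=\min_{p\in\mathbb S}\big(h(p)-h_{\mathcal X}(p)\big)-\delta$,
\begin{equation}\label{eq:rate}
\lambda^\star-\frac{7n(\beta+\chi)}{d+1}\le\lambda_d\le\lambda^\star .
\end{equation}

(c) The following statements are equivalent:
\begin{itemize}
\item[(i)] $r>0$;
\item[(ii)] for some odd $d$, \eqref{eq:C1}--\eqref{eq:C2} are feasible with $\mathcal X=\{0\}$ and $\lambda>0$;
\item[(iii)] for each constant admissible pair and each initial state, some input steers \eqref{eq:plant} to the origin.
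\end{itemize}
When they hold, every odd $d\ge7n\beta/r$ works in (ii).
\end{theorem}
\begin{proof}
Members of $\Sigma_d$ are nonnegative on $\mathbb S$, and $\kappa=K\phi_d$ is odd. Evaluating \eqref{eq:C1} at $\pm p$ gives $\kappa(p)\in\mathcal U$. Evaluating \eqref{eq:C2} at $\pm p$ gives \eqref{eq:decrease}. Part (a) now follows from Lemma~\ref{lem:lyap}. For any sign of $\lambda$, the same facts give
\[
\|B^\top p\|_1\ge-p^\top B\kappa(p)\ge h_{\mathcal X}(p)+\lambda+\delta
\]
for all $B\in\mathcal B$ and $p\in\mathbb S$. Hence $\lambda_d\le\lambda^\star$.

For the lower bound, fix $k>0$, take $g$ and $\varepsilon$ from Lemma~\ref{lem:kernel} with $q=(d+1)/2$, and define
\[
\tilde u(p)=\int g(p^\top s)^2\kappa_k(s)\,\mathrm ds,\qquad p\in\mathbb R^n.
\]
This is a polynomial map of degree at most $d+1$. The substitution $s\mapsto-s$ shows that it is odd, so its homogeneous parts have odd degrees, at most $d$. Multiplying them by powers of $\|p\|^2$, we find $K$ with $K\phi_d=\tilde u$ on $\mathbb S$.

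On $\mathbb S$, \eqref{eq:kernel} gives
\[
1-K_{(\ell)}\phi_d(p)=\int g(p^\top s)^2\big(1-\kappa_k(s)_\ell\big)\,\mathrm ds .
\]
The integrand has the form $\zeta(p)^\top Q(s)\zeta(p)$, with $Q(s)\succeq0$ continuous in $s$. Integrating $Q(s)$ proves \eqref{eq:C1}.

Now fix $i$ and $j$. Put $v(s)=B_i\kappa_k(s)+x_j$, $M=\beta+\chi$ and $c=\lambda^\star+\delta-m/(4k)$. Then $\|v(s)\|\le M$, and $-s^\top v(s)\ge c$ by \eqref{eq:kappa}. Expanding the square verifies the identity
\begin{align}
&-p^\top v-c+\frac M{2\varepsilon}\|s-p\|^2+\frac{M\varepsilon}2\nonumber\\
&\qquad=\frac M{2\varepsilon}\Big\|s-p+\frac\varepsilon Mv\Big\|^2+(-s^\top v-c)\nonumber\\
&\qquad\quad+\frac\varepsilon{2M}\big(M^2-\|v\|^2\big),\label{eq:id}
\end{align}
where $v=v(s)$. The last two terms are nonnegative and do not depend on $p$. After multiplication by $g(p^\top s)^2$, the right-hand side is thus a sum of squares of polynomials in $p$ of degree at most $q+1=(d+3)/2$, with coefficients continuous in $s$. Its integral belongs to $\Sigma_d$. By \eqref{eq:kernel}, the corresponding integral of the left-hand side equals
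\[
-p^\top\big(B_iK\phi_d(p)+x_j\big)-c+M\varepsilon
\]
on $\mathbb S$. So \eqref{eq:C2} holds with $\lambda=\lambda^\star-m/(4k)-M\varepsilon$. Since $\varepsilon\le7n/(d+1)$ and $k$ is arbitrary, \eqref{eq:rate} follows.

For $\mathcal X=\{0\}$ we have $\lambda^\star=r$ and $\chi=0$. By \eqref{eq:rate}, (i) implies (ii) with any odd $d\ge7n\beta/r$. Part (a) shows that (ii) implies (iii), and Lemma~\ref{lem:lower} shows that (iii) implies (i).
\end{proof}

\begin{remark}\label{rem:source}
For $d=1$ and $\mathcal X=\{0\}$, conditions \eqref{eq:C1}--\eqref{eq:C2} are equivalent to
\begin{equation}\label{eq:one}
\|K_{(\ell)}\|\le1,\qquad B_iK+K^\top B_i^\top\preceq-2(\lambda+\delta)I .
\end{equation}
Indeed, nonnegative quadratic forms are sums of squares, and $2(1-a^\top p)=\|p-a\|^2+1-\|a\|^2$ on $\mathbb S$. For $\delta=0$, scaling shows that \eqref{eq:one} is feasible with $\lambda>0$ whenever $B_iG+G^\top B_i^\top\prec0$ for some $G$ and all $i$. The UVC conditions of~\cite{coutinho,geromel} contain this inequality. So do those of~\cite[Thm.~1]{source}: in their notation, with $\tilde Q\succeq0$, multiply $\Lambda_i$ by $[I\ \ Y^\top S^{-1}\ \ 0]$ and its transpose to get $G=Z-Y$. Thus the hypothesis of that theorem already yields a globally stabilizing classical gain through \eqref{eq:one}.

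The gain $ZX^{-1}$ proposed there, however, need not be stabilizing. Take one state, $B=[1\ \ {-2}]$, unit saturation levels, $X=1/9$, $Z=-[1/3\ \ 1/9]^\top$, $Y=0$, $S=I/90$, $\mu=2/9$ and $\tilde Q=1/27$. The printed LMIs hold, since $Z_{(\ell)}^2\le X$ and the scalar Schur complement of $\Lambda_1$ is $-5/108$. Yet $ZX^{-1}=-[3\ \ 1]^\top$ gives $\dot\sigma=\mathrm{sign}(\sigma)$. The sector condition is enforced there at $\sigma/\sqrt{\|\sigma\|}$, whereas the input depends on $\sigma/\|\sigma\|$.
\end{remark}

\subsection{Determining the set of guaranteed reaching time}

By Theorem~\ref{thm:main}(a), $T_r\le\rho$ on the set $\rho\Omega$. These sets approach the best possible one.

\begin{theorem}\label{thm:set}
Let $n\ge2$ and $r>0$.

(a) If a controller of any kind ensures $T_r\le\rho$ from $\sigma(0)$ for all constant admissible pairs, then $\sigma(0)\in\rho\mathcal R$.

(b) For every $\eta\in(0,1)$ and every odd $d\ge28n\beta/(\eta r)$, there are finitely many points $x_j$, a gain $K$ and $\lambda>0$ that satisfy \eqref{eq:C1}--\eqref{eq:C2} and $(1-\eta)\mathcal R\subset\Omega\subset\mathcal R$. The resulting law \eqref{eq:law} ensures
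\[
T_r\le\frac{T^\star(\sigma(0))}{1-\eta}
\]
for all initial states and all admissible pairs.
\end{theorem}
\begin{proof}
Part (a) is Lemma~\ref{lem:lower}. For (b), the compact set $(1-\eta/2)\mathcal R$ lies in the interior of $\mathcal R$. It is therefore contained in the convex hull of finitely many points $\xi_j\in\mathcal R$. Put $x_j=(1-\eta/2)\xi_j$. Then $\mathcal X\supset(1-\eta)\mathcal R$ and $\chi\le\beta$. Moreover, $h_{\mathcal X}\le(1-\eta/2)(h-\delta)$ on $\mathbb S$, so $\lambda^\star\ge\eta r/2$. By \eqref{eq:rate},
\[
\lambda_d\ge\frac{\eta r}2-\frac{14n\beta}{d+1}>0 .
\]
Take any solution with $\lambda>0$. Since $\lambda\le\lambda^\star$, we have $h_{\mathcal X}+\lambda\le h-\delta$ on $\mathbb S$, which gives $\Omega\subset\mathcal R$. Since $\Omega\supset(1-\eta)\mathcal R$, we have $V\le T^\star/(1-\eta)$, and Theorem~\ref{thm:main}(a) applies.
\end{proof}

Thus $T^\star(\sigma(0))$ is the infimum of the worst-case reaching time over all controllers. This infimum is the same whether $(B,f)$ is constant and known, or time-varying and unknown.

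The design does not require knowledge of $\mathcal R$. The objective of~\cite{source} is to enlarge a ball of initial states, and the corresponding problem here is
\begin{equation}\label{eq:opt}
\sup_{K,\lambda}\ \lambda\quad\text{subject to \eqref{eq:C1}--\eqref{eq:C2} with }\mathcal X=\{0\}.
\end{equation}
The radius $\rho\lambda_d$ is within $7n\beta\rho/(d+1)$ of $\rho r$, which no controller can exceed. To optimize the shape too, fix directions $e_j\in\mathbb S$ and a small $\lambda>0$, set $x_j=t_je_j$, and maximize $\sum_jt_j$. Feasibility forces $t_j\le1/T^\star(e_j)$. By \eqref{eq:rate}, the values $t_j=(1-\eta)/T^\star(e_j)$ are simultaneously feasible once $\lambda<\eta r-14n\beta/(d+1)$.

\subsection{Saturating gains and the role of the order}

The LMI designs keep $u$ in $\mathcal U$, and their size grows quickly with $n$ and $d$. The same performance can be obtained without LMIs by using saturation, if the convex problem \eqref{eq:Bhat} is solved online.

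\begin{corollary}\label{cor:sat}
If $0<\lambda\le\lambda^\star-m/(4k)$, the law $u=-k\hat B(\nu(\sigma))^\top\nu(\sigma)$ ensures \eqref{eq:decay}. In particular, suppose that
\[
\mathcal B=\{B_0\,\mathrm{diag}(\gamma):\ \underline\gamma_\ell\le\gamma_\ell\le\overline\gamma_\ell\},\qquad\underline\gamma_\ell\ge0,
\]
and $r>m/(4k)$. Then the classical law with $K=-k\,\mathrm{diag}(\underline\gamma)B_0^\top$ ensures
\[
T_r\le\frac{\|\sigma(0)\|}{r-m/(4k)} .
\]
As $k\to\infty$, its worst-case reaching time from $\mathbb B$ tends to $1/r$, the infimum over all controllers.
\end{corollary}
\begin{proof}
The first claim follows from Lemmas~\ref{lem:lyap} and~\ref{lem:sat}. In the special case, the $\ell$-th term in \eqref{eq:Bhat} depends only on $\gamma_\ell$ and is nondecreasing in it. So we may take $\hat B(p)=B_0\,\mathrm{diag}(\underline\gamma)$ for all $p$. Use $\mathcal X=\{0\}$, Lemma~\ref{lem:lower}, and $\max_{\mathbb B}T^\star=1/r$.
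\end{proof}

\begin{remark}
This gain can be faster than every nonsaturating classical gain by a factor of order $\sqrt n$. Let $\delta=0$, and let $B$ be known, with the $m=2^n$ vectors of $\{\pm1\}^n$ as columns. For $p\in\mathbb S$, the entries of $B^\top p$ have mean square $1$ and mean fourth power at most $3$. H\"older's inequality gives $r\ge m/\sqrt3$, so $K=-4B^\top$ ensures $T_r\le2/m$ on $\mathbb B$.

If instead $\|K_{(\ell)}\|\le1$ for all $\ell$, then $\mathrm{tr}(BK)\ge-m\sqrt n$. Hence $BK$ has an eigenvalue with real part at least $-m/\sqrt n$. For an associated unit left eigenvector $w\in\mathbb C^n$, the quantity $|w^*\sigma|$ decreases at rate at most $m/\sqrt n$. Some $\sigma(0)\in\mathbb S$ has $|w^*\sigma(0)|\ge1/\sqrt2$, and then $T_r\ge\sqrt{n/2}/m$.

The same bound limits any certificate that describes the dead zone $\psi$ only by $\psi^\top U(\psi-L\sigma/\|\sigma\|)\le0$, with $\|(K-L)_{(\ell)}\|\le1$. Such a certificate also covers $\psi=L\sigma/\|\sigma\|$, which is the nonsaturating gain $K-L$. See~\cite{kiyama} for a similar limitation in linear feedback.
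\end{remark}

For general polytopes, saturation does not remove the need for a larger class of laws.

\begin{proposition}\label{prop:one}
There is a plant with $n=2$, $m=4$, $N=8$ and $\delta=0$ such that a law of order three ensures $T_r\le2\|\sigma(0)\|$, while every classical gain, saturating or not, leaves a ray of equilibria for some constant $B\in\mathcal B$.
\end{proposition}
\begin{proof}
Let $\mathcal B$ consist of the matrices
\[
B(w)=\begin{bmatrix}1&w_1&w_2&w_3\\-w_1&-w_2&-w_3&1\end{bmatrix},\quad \|w\|_\infty\le W,
\]
with $W$ chosen below. For $\kappa(p)=-(p_1^3,p_1^2p_2,p_1p_2^2,p_2^3)$ and $p\in\mathbb S$, we have $-p^\top B(w)\kappa(p)=p_1^4+p_2^4\ge1/2$. Lemma~\ref{lem:lyap} with $\mathcal X=\{0\}$ gives the first claim.

Let $\mathcal C\subset\mathbb R^4$ be the union of the closed cones
\begin{align*}
\mathcal C_1&=\{v:v_1=0,\ |v_4|\le4|v_2|\},\\
\mathcal C_2&=\{v:v_4=0,\ |v_1|\le4|v_2|\},\\
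\mathcal C_3&=\{v:|v_1|=|v_4|\ge2|v_2|\}.
\end{align*}
The equation $B(w)v=0$ reads
\[
\begin{bmatrix}v_2&v_3&v_4\\v_1&v_2&v_3\end{bmatrix}w=\begin{bmatrix}-v_1\\v_4\end{bmatrix}.
\]
If this matrix has rank below two, then $v_2^2=v_1v_3$, $v_3^2=v_2v_4$ and $v_2v_3=v_1v_4$, whence $v_2^3=v_1^2v_4$. On each of the three cones these relations force $v=0$. So the least-norm solution $w$ is continuous on $\mathcal C\setminus\{0\}$. It is invariant under scaling of $v$, hence bounded. Take $W$ above this bound. Then each $v\in\mathcal C$ is annihilated by some $B\in\mathcal B$.

It remains to show that, for any $K$, the vector $v(e)=\sat(Ke)$ lies in $\mathcal C$ for some $e\in\mathbb S$. Suppose not. Choose $a,b\in\mathbb S$ with $K_{(1)}a=0$, $K_{(4)}b=0$ and $a^\top b\ge0$. Since $v(a)\notin\mathcal C_1$ and $v(b)\notin\mathcal C_2$, the second input is unsaturated at both points, and
\[
|K_{(2)}a|<|v_4(a)|/4,\qquad|K_{(2)}b|<|v_1(b)|/4 .
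\]
In particular, $|v_1|-|v_4|$ is negative at $a$ and positive at $b$. It vanishes at some $e=\tau_1a+\tau_2b\in\mathbb S$ with $\tau_1,\tau_2\ge0$, and $a^\top b\ge0$ gives $\tau_1,\tau_2\le1$. As $|\sat(\tau x)|\ge\tau|\sat(x)|$ for $\tau\in[0,1]$, we have $|v_4(e)|\ge\tau_1|v_4(a)|$ and $|v_1(e)|\ge\tau_2|v_1(b)|$. Therefore
\[
|v_2(e)|\le\tau_1|K_{(2)}a|+\tau_2|K_{(2)}b|\le|v_1(e)|/2 .
\]
So $v(e)\in\mathcal C_3$, a contradiction.
\end{proof}

Finally, the order $1/d$ in \eqref{eq:rate} cannot be improved uniformly over plants.

\begin{proposition}\label{prop:sharp}
For each odd $d$ there is a plant with $n=m=N=2$, $\delta=0$ and $r>0$ for which the value of \eqref{eq:opt} satisfies $r-\lambda_d\ge\beta/(10d)$.
\end{proposition}
\begin{proof}
Let $\theta=1/(2d)$ and take the vertices
\[
\begin{bmatrix}0&\tan\theta\\1&\pm1\end{bmatrix}.
\]
Then $h(p)=\max\{|p_2|,|p_1|\tan\theta\}$, $r=\sin\theta$ and $\beta\le\sqrt5$. For a feasible pair $(K,\lambda)$, the function $F(\vartheta)=K_{(1)}\phi_d(\cos\vartheta,\sin\vartheta)$ is a trigonometric polynomial of degree at most $d$ with $|F|\le1$. Bernstein's inequality gives $|F'|\le d$. At $p=(\cos\theta,\pm\sin\theta)$, one vertex has $B_i^\top p=(\pm r,0)$, so \eqref{eq:C2} gives $\mp rF(\pm\theta)\ge\lambda$. Adding the two inequalities,
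\[
2\lambda\le r\big(F(-\theta)-F(\theta)\big)\le2\theta dr=r .
\]
Thus $r-\lambda_d\ge\frac12\sin\theta\ge0.95/(4d)\ge\beta/(10d)$.
\end{proof}

\section{Numerical Results}
\label{sec:num}

We use the data printed in~\cite{source}, with $\delta=0$. All values follow from closed-form expressions.

\subsection{Example 1: Planar kinematic manipulator}

After the saturation level $2$ is absorbed, the polytope consists of
\[
B=2\begin{bmatrix}a&b\\-b&a\end{bmatrix}R,\qquad \tfrac1{\sqrt2}\le a\le1,\quad|b|\le\tfrac1{\sqrt2},
\]
where $R$ is the nominal rotation. Here $r=\min2\sqrt{a^2+b^2}=\sqrt2$. The gain $K=-R^\top$ satisfies \eqref{eq:one} with $\lambda=\sqrt2$, so order one is already optimal for balls. For $\rho=1$~s it certifies the radius $1.41$, while the boundary point reported in~\cite{source} has norm $0.80$.

The exact time is $T^\star(\sigma)=\max_B\|B^{-1}\sigma\|_\infty$. The points $(a,b)/(a^2+b^2)$ lie in the disk with center $(1/\sqrt2,0)$ and radius $1/\sqrt2$, and they include the right half of its boundary. It follows that
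\[
T^\star(\sigma)=\frac{\|\sigma\|+\|R^\top\sigma\|_\infty}{2\sqrt2}.
\]
The radius of the set $\mathcal R$ approached in Theorem~\ref{thm:set} thus varies with the direction, from $1.41$ to $1.66$.

\subsection{Example 2: Underwater ROV system}

Only the thruster gains are uncertain, so Corollary~\ref{cor:sat} applies, with a constant $\hat B$ and $\mathcal R=\hat B\mathcal U$. Use the orthonormal coordinates $y_1=(\sigma_1+\sigma_2)/\sqrt2$, $y_2=(\sigma_1-\sigma_2)/\sqrt2$ and $\sigma_3$, and let $b=0.35$. The columns of $\hat B$ are $3/29$ times
\[
\tfrac12(1,0,-b),\quad(0,1,b),\quad\tfrac12(0,1,-b),\quad(1,0,b).
\]
The facet normals of $\mathcal R$ are the cross products of pairs of columns. With $z=\sigma_3/b$, they give
\begin{multline*}
T^\star(\sigma)=\frac{29}3\max\Big\{\frac{2|y_1|}3,\ \frac{2|y_2|}3,\ \frac{|y_1+y_2-z|}2,\\
\frac{|y_1+y_2+z|}4,\ \frac{|y_1-y_2|+|z|}3\Big\}.
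\end{multline*}
For $\sigma(0)=(0.60,0.60,0.4712)$ this is $7.07$~s, compared with the bound of $10$~s in~\cite{source}. Theorem~\ref{thm:set} approaches this value, and no controller can guarantee less. Also, $r=6b/(29\sqrt{1+2b^2})\approx0.0649$. For $k>1/r$, the classical gain $K=-k\hat B^\top$ ensures $T_r\le\|\sigma(0)\|/(r-1/k)$ globally.

\section{Conclusion}
\label{sec:conc}

For the saturated polytopic plant \eqref{eq:plant}, polynomial unit-vector laws designed by LMIs achieve global finite-time stability whenever any controller does. Their guaranteed reaching time approaches the optimal value $T^\star$ at every initial state, with relative error $O(1/d)$. The classical law cannot do the same in general, although with saturation it is nearly optimal on balls when only the actuator gains are uncertain. We have not determined the best dependence on $n$ in \eqref{eq:rate}, nor characterized the polytopes for which some classical gain is stabilizing.

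\end{document}
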